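# Maximizing the True AUC with Independent Majority Features and an Arbitrary Minority Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for maximizing the area under the ROC curve (AUC) converge quickly, but to the minimizer of a surrogate loss, whose AUC can be far from optimal. In this paper we study the AUC itself. We assume that the features are independent within the negative (majority) class, with unknown and unrestricted marginals, and we assume nothing about the positive (minority) class. Let $R^*$ be the infimum of $1-\mathrm{AUC}$ over additive scorers on $\mathbb R^d$ with monotone components, a class that contains all linear scorers. Our first algorithm runs in time $\mathrm{poly}(d,1/\varepsilon)$ and attains loss $(R^*+\varepsilon)^{1-o(1)}$ as $R^*+\varepsilon\to0$. Our second algorithm is a one-pass stochastic proximal method that attains $R^*+\varepsilon$ in time $(d/\varepsilon)^{O(\log(1/\varepsilon))}$. A logarithmic exponent is necessary for statistical query algorithms. Both algorithms return nonlinear scorers.

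## 1. Introduction

Stochastic optimization has made AUC maximization about as cheap as classification. Ying et al. (2016) wrote the pairwise square loss as a saddle point problem over single examples. Natole et al. (2018) eliminated the auxiliary variables using the two class means. Their proximal algorithm, SPAM, converges at rate $O(\log t/t)$ for strongly convex penalties. Later work relaxed its assumptions (Lei & Ying, 2021); see Yang & Ying (2022) for a survey.

These guarantees concern a surrogate. Its consistency with the AUC (Gao & Zhou, 2015) holds when one optimizes over all measurable scorers, and can fail completely for linear ones. In Section 4, a small fraction of unusual positives drives SPAM's target to AUC $1/2$ although a linear scorer has AUC close to $1$. Optimizing the linear AUC directly is NP-hard (Zhou & Skiena, 2023).

For classification, the usual remedy is an assumption on the distribution of all examples. Halfspaces can be learned agnostically in time $d^{\mathrm{poly}(1/\varepsilon)}$ under product distributions (Kalai et al., 2008; Blais et al., 2010). Statistical query algorithms need $d^{\Omega(1/\varepsilon^2)}$ even for Gaussian features (Diakonikolas et al., 2021). This theory fits imbalanced problems poorly. The rare class, such as frauds or faults, is the one we cannot model. Moreover, the relevant error rates are tiny, so an exponent polynomial in $1/\varepsilon$ is prohibitive.

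In this paper, we assume only that the negative class has independent features. We need no moment, margin or density condition, and the positive class may be chosen by an adversary. We prove three results.

- **Polynomial time (Theorem 2).** In time $\mathrm{poly}(d,1/\varepsilon)$ we learn one scorer that competes with all linear classifiers at once. Suppose one of them has false positive rate at most $\alpha$, where $\alpha\ge\varepsilon$, and false negative rate $\beta$. Then a threshold of our scorer has rates at most $\alpha^{1-o(1)}\log(1/\varepsilon)$ and $(1+o(1))\beta+O(\varepsilon)$. The $o(1)$ terms vanish as $\alpha\to0$, uniformly in the dimension and the distributions. This yields loss $(R^*+\varepsilon)^{1-o(1)}$.
- **Optimal AUC (Theorem 4).** Loss $R^*+\varepsilon$ is attainable in time $(d/\varepsilon)^{O(\log(1/\varepsilon))}$. The reason is that $k$-wise independence determines the Mann–Whitney comparison with an independent sum up to error $e^{-\Omega(k)}$ (Theorem 3).
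- **A lower bound (Theorem 5).** Statistical query algorithms need complexity $d^{\Omega(\log(1/\varepsilon))}$ to attain $R^*+\varepsilon$ when $\varepsilon\ge1/d$.

We know of no earlier guarantee of either kind for an arbitrary minority class.

Section 2 gives the formulation and the algorithms, and Section 3 analyzes them. Section 4 presents hard instances, and Section 5 concludes.

## 2. Formulation and Algorithms

Let $P$ and $Q$ be the laws of a positive and a negative example in $\mathbb R^d$. We can sample from each. For a scorer $g$, define its *rank function* and its loss by
$$r_g(x)=Q\big(g<g(x)\big)+\tfrac12Q\big(g=g(x)\big),\qquad R(g)=1-\mathrm{AUC}(g)=1-\mathbb E_P\,r_g .$$
A function is *additive* if $g(x)=\sum_jg_j(x_j)$. Let $\mathcal G$ be the class of additive functions in which each $g_j$ is monotone, in either direction, and let $R^*=\inf_{g\in\mathcal G}R(g)$. Our only assumption is the following.

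- **(A)** $Q$ is a product distribution.

Throughout, $\varepsilon\in(0,1/4]$, and $C,c$ are positive absolute constants that may change between occurrences. Running time counts operations on real numbers, including elementary functions. We first reduce to a known distribution on a finite alphabet.

**Lemma 1.** *Under (A), from $\mathrm{poly}(d/\varepsilon)$ negatives one can compute a coordinatewise map $\pi:\mathbb R^d\to[M]^d$, with $M=\mathrm{poly}(d/\varepsilon)$, and a product distribution $\hat Q$ with all marginal probabilities at least $q_0=\varepsilon/(2dM)$. With probability $0.99$:*

*(i) the law of $\pi(x)$ under $Q$ is within total variation distance $\varepsilon$ of $\hat Q$;*

*(ii) every $g\in\mathcal G$ has an additive counterpart $\hat g$ on $[M]^d$ with $P(\hat g\circ\pi<g)\le\varepsilon$ and $\hat Q(\hat g>t)\le Q(g>t)+3\varepsilon$ for all $t$. The same holds with $\ge t$ in place of $>t$.*

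*Proof.* Cut each axis into the observed values and the open intervals they leave. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many samples make the mass of every open cell at most $\varepsilon/d$. Use a second sample to estimate each marginal on the cells within total variation $\varepsilon/(2d)$. Mix each estimate with the uniform law, giving the latter weight $\varepsilon/(2d)$. This proves (i).

For (ii), truncate the $g_j$ at a level so high that $g$ changes with probability at most $\varepsilon$ under both $P$ and $Q$. Let $\hat g_j$ be the supremum of the truncated $g_j$ on each cell. A half-line cuts at most one open cell, so each upper tail probability of $g_j$ grows by at most $\varepsilon/d$. By independence, replacing the coordinates one at a time raises each upper tail probability of the sum by at most $\varepsilon$. Now apply (i), and take limits for $\ge t$. □

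In the algorithms, Theorem 1 and Lemmas 2–4, the domain is $[M]^d$. There we write $Q$ for $\hat Q$ and $P$ for the law of $\pi(x)$.

### 2.1. Equivalent Formulation

Like the square loss, the true AUC has a saddle point formulation over single examples, up to an error $O(\varepsilon)$. For this formulation let $1/\varepsilon$ be an integer and $\mathcal T=\{0,\varepsilon,\dots,1\}$. For $u:[M]^d\to\mathbb R$ put
$$\Delta(u)=\max_{t\in\mathcal T}\Big\{\mathbb E_Q(u-t)_+-\tfrac12(1-t)^2\Big\},\qquad \mathcal L(u)=\mathbb E_P\min(u,1)-\frac{\Delta(u)}\varepsilon .\tag{1}$$
The functional $\mathcal L$ is concave. Let $\bar u$ be $u$ clipped to $[0,1]$ and rounded down to $\mathcal T$. We call the level sets of $\bar u$ *bins*.

**Theorem 1.** *(i) If $u\ge r_g$ everywhere and $\mathbb E_Q(u-r_g)\le\varepsilon^2$, then $\mathcal L(u)\ge\mathrm{AUC}(g)-\varepsilon$.*

*(ii) For any $u$, the scorer $F$ that equals $P(B)/Q(B)$ on each bin $B$ satisfies $\mathrm{AUC}(F)\ge\mathcal L(u)-2\varepsilon$.*

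*Proof.* (i) Breaking ties at random shows that, under $Q$, $r_g$ is a conditional expectation of a uniform variable on $[0,1]$. By Jensen's inequality, $\mathbb E_Q(r_g-t)_+\le(1-t)^2/2$, so $\Delta(u)\le\varepsilon^2$. Also $\min(u,1)\ge r_g$.

(ii) Let $A_z=\{F>z\}$ and $q=Q(A_z)\le1/z$. Then $\mathbb E_Q[r_F1_{A_z}]=q-q^2/2$. For $t\in\mathcal T$ within $\varepsilon$ of $1-q$,
$$\mathbb E_Q[\bar u1_{A_z}]\le tq+\tfrac12(1-t)^2+\Delta(u)\le q-\tfrac12q^2+\tfrac12\varepsilon^2+\Delta(u).$$
We use this bound for $z\le1/\varepsilon$, and the bound $\bar u\le1$ for larger $z$. This gives
$$\mathbb E_P(\bar u-r_F)=\int_0^\infty\mathbb E_Q[(\bar u-r_F)1_{A_z}]\,dz\le\frac{\Delta(u)}\varepsilon+\frac\varepsilon2+\int_{1/\varepsilon}^\infty\frac{dz}{2z^2}.$$
Since $\bar u\ge\min(u,1)-\varepsilon$, the claim follows. □

### 2.2. Proposed Algorithms and Interpretation

**A polynomial-time algorithm.** Identify $\theta\in\mathbb R^{dM}$ with an additive function, and put
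$$\ell_\theta=\theta-\log\mathbb E_Qe^{\theta},\qquad \mu_\theta=e^{\ell_\theta}Q .$$
The law $\mu_\theta$ is a product, and the normalizer factorizes. By Markov's inequality, the rule $\ell_\theta\ge u$ has false positive rate at most $e^{-u}$.

Given positives $x_1,\dots,x_N$ with weights $v_i$, let $P_v$ be the normalized weighted empirical law. Let $\sigma$ be the logistic function. For an integer level $b$ define
$$s=b^5,\qquad S=s+4b\log d,\qquad \sigma_\theta(x)=\sigma\Big(\frac{\ell_\theta(x)-S}b-2\Big),\qquad \Psi(\theta)=\mathbb E_{P_v}\sigma_\theta .$$
Thus $\Psi$ is a smoothed true positive rate. Put $p_0=\Psi(0)$ and $\zeta=p_0/(8d^3Mb^{10})$. Let $b_0$ be a large absolute constant.

> **Algorithm 1** (Covering by tilts)
>
> For each integer $b$ with $b_0\le b\le\log^{1/5}(1/\varepsilon)$, set $A_b=\emptyset$ and all $v_i=1$. While $\frac1N\sum_iv_i>\varepsilon$, perform the following round.
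>
> 1. Set $\theta=0$. While some unit vector $a$ has $a^\top\nabla^2\Psi(\theta)a\ge\zeta$, move to whichever of $\theta\pm\zeta a/(16d^{3/2})$ has the larger $\Psi$.
> 2. *Cover.* If $P_v(\ell_\theta\ge u)\ge e^{-2u/b}$ for some $u\in[s,S]$, add $\{\ell_\theta\ge u\}$ to $A_b$ and set the weights of its points to zero.
> 3. *Discard.* Otherwise multiply $v_i$ by $1-\sigma_\theta(x_i)$ for every $i$ with $\ell_\theta(x_i)\le s$.
>
> Output $F(x)=\max\{b:x\in A_b\}$, with $F(x)=0$ if there is no such $b$.

The objective $\Psi$ is not concave, and we never need its global maximum. At a point without positive curvature, one of two things happens. Either some positives can be covered cheaply, or the discarded positives fluctuate around $\mu_\theta$ little more than independent features would. Lemma 3 shows that every additive classifier with a small enough false positive rate misses nearly all of such a group. Discarding it therefore costs little against any competitor.

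**A stochastic proximal algorithm.** Let $k=\min(d,\lceil C\log(1/\varepsilon)\rceil)$. Let $\Phi(x)\in\{0,1\}^D$ list the indicators of all assignments to at most $k$ coordinates, so that $D\le(dM+1)^k$. Let $\mathcal W$ be the Euclidean ball of radius $\sqrt D(2/q_0)^k$. For $\mathbf w\in\mathcal W$ and a probability vector $\xi$ on $\mathcal T$, put
$$G(\mathbf w,\xi;x,x')=\min(\mathbf w^\top\Phi(x),1)-\frac1\varepsilon\sum_{t\in\mathcal T}\xi_t\Big[(\mathbf w^\top\Phi(x')-t)_+-\tfrac12(1-t)^2\Big].$$
Then $\min_\xi\mathbb E\,G=\mathcal L(\mathbf w^\top\Phi)$, and no term couples $x$ with $x'$.

> **Algorithm 2** (Stochastic proximal rank maximization)
>
> 1. Repeat $n$ times: receive $x\sim P$, draw $x'\sim Q$, and take simultaneous projected subgradient steps on $G$, ascending in $\mathbf w$ and descending in $\xi$.
> 2. Let $u=\bar{\mathbf w}^\top\Phi$, where $\bar{\mathbf w}$ is the average iterate.
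> 3. On fresh examples, estimate $P(B)$ and $Q(B)$ for each bin of $u$. Rank the bins by the estimated ratio.

**More related work.** Algorithm 1 is related to the filters of list-decodable estimation (Diakonikolas et al., 2018) and to entropy-efficient measure decompositions (Eldan, 2020). Condition (2) below resembles spectral independence (Anari et al., 2020). Gao et al. (2025) cover an arbitrary distribution by a set whose volume competes with Euclidean balls, within a factor that grows with $d$. Our factor does not depend on $d$.

The constraints in (1) are the majorization inequalities for ranks familiar from auction theory (Border, 1991). One-sided and sandwiching polynomials have been used for reliable learning (Kanade & Thaler, 2014) and under heavy contamination (Klivans et al., 2025). Their duality with bounded independence is due to Bazzi (2009). For halfspaces on the cube their degree is $\tilde\Theta(1/\varepsilon^2)$ (Diakonikolas et al., 2010). Multiplicative versions for biased Gaussian halfspaces lead to quasi-polynomial algorithms (Diakonikolas et al., 2026). In the proof of Theorem 3, Step 2 is in the spirit of Frank & Tardos (1987), and Step 3 uses the variance dichotomy of Gopalan et al. (2015).

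## 3. Convergence Analysis

### 3.1. Analysis of Algorithm 1

In this subsection $b\ge b_0$ and $s=b^5$. The first lemma describes the discarded weight.

**Lemma 2.** *Step 1 ends after $\mathrm{poly}(d,M,e^{b^4})$ moves. A discard step removes at least a fraction $p_0/2$ of the current weight. Let $\nu$ be the removed weight, normalized to a probability, and let $\mu=\mu_\theta$. Then*
$$\mathbb E_\nu(a-\mathbb E_\mu a)^2\le4b\,\mathrm{Var}_\mu(a)+1\quad\text{for every additive }a\text{ with all }|a_j|\le db^4.\tag{2}$$

*Proof.* Along a direction $a$, the first two derivatives of $\ell_\theta(x)$ are $a(x)-\mathbb E_\mu a$ and $-\mathrm{Var}_\mu(a)$. Hence
$$b^2\,a^\top\nabla^2\Psi\,a=\mathbb E_{P_v}\big[\sigma''\,(a-\mathbb E_\mu a)^2\big]-b\,\mathbb E_{P_v}[\sigma']\,\mathrm{Var}_\mu(a),\tag{3}$$
where $\sigma'$ and $\sigma''$ are evaluated at the argument of $\sigma_\theta$. For a unit vector, $|a(x)|\le\sqrt d$, and one more differentiation bounds the third derivative of $\Psi$ by $16d^{3/2}$. By Taylor's formula, each move raises $\Psi$ by at least $\zeta^3/(768d^3)$. Since $\Psi\le1$ and $p_0\ge\frac12e^{-S/b-2}=\frac12e^{-b^4-2}d^{-4}$, the first claim follows. At termination, $\Psi\ge p_0$.

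Suppose the test in Step 2 fails. Using $\sigma_\theta\le2p_0e^{\ell_\theta/b}$ and integrating by parts,
$$\mathbb E_{P_v}\big[\sigma_\theta1_{\{s<\ell_\theta\le S\}}\big]\le4p_0e^{-b^4},\qquad P_v(\ell_\theta>S)\le e^{-2S/b}\le15p_0e^{-b^4}d^{-4}.$$
The removed fraction $Z=\mathbb E_{P_v}[\sigma_\theta1_{\{\ell_\theta\le s\}}]$ therefore satisfies $Z\ge\Psi/2\ge p_0/2$.

Take $a$ as in (2). The left side of (3) is at most $b^2\zeta\cdot d^3Mb^8=p_0/8$. Where $\ell_\theta\le S$, we have $\sigma_\theta\le1/8$ and so $\sigma''\ge\sigma_\theta/2$. The points with $\ell_\theta>S$ contribute at least $-p_0/8$ to the first expectation, because $(a-\mathbb E_\mu a)^2\le4d^4b^8$. Since $\sigma'\le\sigma_\theta$,
$$\tfrac Z2\,\mathbb E_\nu(a-\mathbb E_\mu a)^2\le b\Psi\,\mathrm{Var}_\mu(a)+\tfrac{p_0}4\le2bZ\,\mathrm{Var}_\mu(a)+\tfrac Z2 .\qquad\square$$

The next lemma is the key step. It is a large deviation lower bound with leading constant one, valid for arbitrary marginals.

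**Lemma 3.** *Let $\mu,Q$ be product laws of full support on $[M]^d$, and let $\ell=\log(\mu/Q)$. Let $\nu$ be supported on $\{\ell\le s\}$ and satisfy (2). If $g$ is additive and $H=\{g\ge t\}$ has $\nu(H)\ge1/b$, then*
$$Q(H)\ge\exp(-s-C_1b^4\log b),$$
*where $C_1$ is an absolute constant.*

*Proof.* We select a typical point $y\in H$. We then build a set of substantial $\mu$-mass on which $g\ge g(y)$ and $\ell\le\ell(y)+O(b^4\log b)$.

Put $T=b^2\log^2b$. Append $\lceil2T\rceil$ fair bits, independent of everything else under all three laws. Give them a positive coefficient in $g$, so small that membership in $H$ is unaffected. Inequality (2) persists, with $d$ still denoting the original dimension.

Now condition $\nu$ on $H$. The right side of (2) becomes $4b^2\mathrm{Var}_\mu(a)+b$. A *pair* $z=(j,x_j)$ consists of a coordinate and a value, and has mass $\omega(z)=\mu_j(x_j)$. By Chebyshev's inequality, each instance of the following statements holds for $y\sim\nu$ with probability at least $0.99$.

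- **(T1)** For a given $a$ as in (2), $|a(y)-\mathbb E_\mu a|\le20b\sqrt{\mathrm{Var}_\mu(a)+1}$.
- **(T2)** For a given set of pairs of total mass at most $b^{-3}$, $y$ contains none of them.

For (T2), take $a$ to be $b^4$ times the number of such pairs in the point.

*Step 1: the size of $\ell$.* We use the elementary inequality
$$u^2\le(2+u_+)(u-1+e^{-u}).\tag{4}$$
Let $f_j$ be $\ell_j=\log(\mu_j/Q_j)$ clipped to $[-db,b]$, and let $f=\sum_jf_j$. From (4) and $b^2\le(b+2)(b-1)$ we get $f_j^2\le2b(f_j-1+e^{-\ell_j})$. Since $\mathbb E_\mu e^{-\ell_j}=1$, it follows that $\sum_j\mathbb E_\mu f_j^2\le2b\,\mathbb E_\mu f$.

The pairs with $\ell_j<-db$ have total mass at most $de^{-db}\le b^{-3}$. A point of the support of $\nu$ that avoids them has $f\le\ell\le s$. So (T1) and (T2) give $\mathbb E_\mu f\le s+20b\sqrt{2b\,\mathbb E_\mu f+1}$, and therefore
$$0\le\mathbb E_\mu f\le2s,\qquad\sum_j\mathbb E_\mu f_j^2\le4b^6.\tag{5}$$

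Call a pair *large* if $\ell_j>b$, and *ordinary* otherwise. By (5), the large pairs have total mass at most $4b^4$. Let $q_j>0$ be the $\mu_j$-probability of an ordinary value. Let $\mu_j^\circ$ be $\mu_j$ conditioned on that event, and put $e_j=\mathbb E_{\mu_j^\circ}f_j$. On ordinary values $f_j\ge\ell_j$, so by Jensen's inequality
$$\mathbb E_{\mu_j^\circ}e^{-f_j}\le1/q_j,\qquad\log q_j\le e_j\le b.\tag{6}$$
Call $j$ *heavy* if $q_j<1/2$, and *light* otherwise. At most $8b^4$ coordinates are heavy.

*Step 2: a capped tilt toward $H$.* For $\lambda\ge0$, define on ordinary values
$$\rho_j=\min(e^{\lambda g_j+c_j},b^6),\qquad\kappa_j=\mathbb E_{\mu_j^\circ}[\rho_j\log\rho_j]\in[0,6\log b].$$
Here $c_j$ is the unique constant with $\mathbb E_{\mu_j^\circ}\rho_j=1$. The $\kappa_j$ are continuous in $\lambda$ and vanish at $\lambda=0$. On each appended bit, $\kappa_j\to\log2$ as $\lambda\to\infty$. Hence we can fix $\lambda>0$ with $\sum_jq_j\kappa_j=T$.

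Put $h_j=\lambda g_j+c_j$ on all values, so that $h=\sum_jh_j$ orders points as $g$ does. On ordinary pairs $h_j\ge\log\rho_j$, with equality unless the pair is *capped*, meaning $\rho_j=b^6$. The function $\rho\log\rho-\rho+1$ is nonnegative and is at least $b^6$ at $\rho=b^6$. So the capped pairs have total mass at most $T/b^6\le b^{-3}$.

*Step 3: substitutes for large pairs.* Let $J(y)$ be the set of coordinates at which $y$ is large, and let $m=5b^4$. Color the coordinates with $100m^2$ colors. By averaging over random colorings, we can ensure that the event "$|J(y)|\le m$ and two elements of $J(y)$ share a color" has $\nu$-probability at most $0.01$.

Partition the coordinates into *blocks*. Each heavy coordinate is its own block. Light coordinates are grouped by their color, by $\lfloor e_j\rfloor$ and by $\lfloor m\kappa_j\rfloor$. Group the large pairs with $\ell_j\le7s$ into *classes* by their block and by $\lfloor\ell_j\rfloor$. By (6), there are at most $b^{C}$ classes. With this $C$, put $\delta=b^{-C-3}$.

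For a pair $z$ in a class, let $U(z)$ be the set of pairs in that class whose $h$-value is at least that of $z$. Call $z$ *thin* if $\omega(U(z))<\delta$. All thin pairs of a class lie in $U(z)$ for the lowest of them. So the thin pairs have total mass at most $b^{-3}$.

*Step 4: a typical point.* Apply (T2) to four sets:

- the pairs with $\ell_j<-db$;
- the capped pairs;
- the thin pairs;
- the ordinary pairs at coordinates with $q_j<b^{-8}$, whose total mass is at most $8b^{-4}$.

Apply (T1) to the five functions below. Here $I_j$ indicates an ordinary value.

| $a_j$ | $\mathbb E_\mu a$ | bound on $\mathrm{Var}_\mu(a)$ |
|---|---|---|
| $1-I_j$ | $\le4b^4$ | $4b^4$ |
| $f_j$ | $\ge0$ | $4b^6$ |
| $(f_j-e_j)I_j$ | $0$ | $4b^6$ |
| $2(\sqrt{\rho_j}-1)I_j$ | $\le0$ | $4T$ |
| $\kappa_jI_j$ | $T$ | $6T\log b$ |

The fourth row uses the Hellinger bound $\mathbb E_{\mu_j^\circ}(\sqrt{\rho_j}-1)^2\le\kappa_j$.

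Together with the coloring, there are ten bad events. Fix $y$ in the support of $\nu$ outside all of them, and write $J=J(y)$. Then $|J|\le m$, and the elements of $J$ lie in distinct blocks. Using $\log\rho\le2(\sqrt\rho-1)$, we also have
$$\sum_{j\notin J}h_j(y_j)\le\frac T4,\qquad\Big|\sum_{j\notin J}\kappa_j-T\Big|\le\frac T4,\qquad\sum_{j\in J}\ell_j(y_j)+\sum_{j\notin J}e_j\le s+Cb^4.\tag{7}$$
Moreover $\sum_{j\notin J}\ell_j(y_j)=f(y)-b|J|\ge-6s$, so $\ell_j(y_j)\le7s$ for $j\in J$. Each large pair of $y$ thus belongs to a class and is not thin.

*Step 5: counting.* For every $j\in J$ choose a pair $z_j\in U(j,y_j)$, and let $J'$ be the set of their coordinates. Let $E$ be the event that the large pairs of $x\sim\mu$ are exactly the chosen ones. Different choices give disjoint events, because the blocks are distinct.

The sets $J$ and $J'$ have the same heavy coordinates, so $q_j\ge b^{-8}$ for $j\notin J'$. The product of $q_j$ over light coordinates is at least $e^{-8b^4}$. Therefore
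$$\sum_E\mu(E)\ge\delta^m\,e^{-8b^4}\,(b^{-8})^{8b^4}\ge e^{-Cb^4\log b}.\tag{8}$$

Given $E$, the coordinates outside $J'$ are independent with laws $\mu_j^\circ$. Let $W=\sum_{j\notin J'}\log\rho_j(x_j)$. Under the tilted laws $\rho_j\mu_j^\circ$, its mean is $\sum_{j\notin J'}\kappa_j$. This lies in $[T/2,2T]$ by (7) and the definition of the blocks. By (4), its variance is at most $2T(2+6\log b)$. So $W\in[T/4,3T]$ with tilted probability at least $1/2$. Undoing the tilt,
$$\mu(W\ge T/4\mid E)\ge\tfrac12e^{-3T}.$$

Next consider $W'=\sum_{j\notin J'}(f_j(x_j)-e_j)$. By (6), its terms are at most $2b$. The light coordinates contribute variance at most $8b^6$, by (5). Each heavy one contributes at most $2b^2$, because $f_j\le b$ and $\mathbb E_{\mu_j^\circ}e^{-f_j}\le b^8$. The total variance is at most $24b^6$, and Bernstein's inequality gives
$$\mu(W'>20b^4\log b\mid E)\le e^{-4T}.$$

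Hence, with conditional probability at least $e^{-3T}/4$, both $W\ge T/4$ and $W'\le20b^4\log b$. For such $x$, (7) gives $h(x)\ge h(y)$, so $x\in H$. Also
$$\ell(x)\le\sum_{j\in J}\ell_j(y_j)+\sum_{j\notin J}e_j+2m+W'\le s+Cb^4\log b.$$
Combining this with (8) and $Q=e^{-\ell}\mu$ proves the lemma. □

We now return to the original distributions on $\mathbb R^d$. Put
$$\Lambda(\alpha)=\log(1/\varepsilon)\,\exp\big(\log^{5/6}(1/\alpha)\big),\qquad\bar R=\max(R^*,\varepsilon).$$

**Theorem 2.** *Assume (A), and let $P$ be arbitrary. With $\mathrm{poly}(d,1/\varepsilon)$ examples and operations, Algorithm 1 returns a scorer $F$ that satisfies the following with probability $0.9$.*

*(i) For all $\alpha\in[\varepsilon,1]$, $g\in\mathcal G$ and $t$ with $Q(g\ge t)\le\alpha$, there is a threshold $b$ such that*
$$Q(F\ge b)\le C\alpha\Lambda(\alpha),\qquad P(F<b)\le\Big(1+\frac C{\log^{1/5}(e/\alpha)}\Big)P(g<t)+C\varepsilon .$$

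*(ii) $R(F)\le C\bar R\,\Lambda(\bar R)$.*

*Proof.* Every round removes a fraction at least $\min(p_0/2,e^{-2S/b})\ge1/\mathrm{poly}(d/\varepsilon)$ of the weight. The number of rounds is therefore bounded by a polynomial that does not depend on $N$. Each $A_b$ is a union of at most that many halfspaces in $\mathbb R^{dM}$. Such unions have polynomial VC dimension (Blumer et al., 1989). So a polynomial $N$ makes the empirical law $P_N$ accurate within $\varepsilon$ on all of them, with probability $0.99$. The running time now follows from Lemma 2.

*False positives.* A set $\{\ell_\theta\ge u\}$ added at level $b$ has $\hat Q$-mass at most
$$e^{-u}\le e^{-s(1-2/b)}P_v(\ell_\theta\ge u).$$
The fractions of weight removed at one level sum to at most $1+\log(1/\varepsilon)$. Summing over the levels from $b$ upward,
$$\hat Q(F\ge b)\le C\log(1/\varepsilon)\,e^{-b^5+2b^4}.\tag{9}$$

*False negatives.* Let $H$ be an additive threshold set with $\hat Q(H)<\exp(-b^5-C_1b^4\log b)$. By Lemmas 2 and 3, at least a fraction $1-1/b$ of the weight removed in each discard step lies outside $H$. Points outside $A_b$ lose weight only in discard steps, and the final average weight is at most $\varepsilon$. Hence
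$$P_N(A_b^c)\le\frac{P_N(H^c)}{1-1/b}+\varepsilon.\tag{10}$$

For (i), take $H=\{\hat g\ge t\}$ from Lemma 1. Then $\hat Q(H)\le4\alpha$ and $P(H^c)\le P(g<t)+\varepsilon$. Let $K=\log(1/\alpha)$, and let $b\ge b_0$ be the largest integer with $b^5+C_1b^4\log b<K-\log4$.

If there is no such integer, then $\alpha\ge c$ and the threshold $0$ works. Otherwise $cK^{1/5}\le b\le K^{1/5}$, and
$$b^5-2b^4\ge K-CK^{4/5}\log K\ge K-K^{5/6}-C.$$
Part (i) follows from (9), (10) and Lemma 1(i).

For (ii), let $\tau_g(x)=Q(g\ge g(x))$, so that $R(g)\le\mathbb E_P\tau_g\le2R(g)$ for every scorer. Take the infimum over admissible $t$ in (i). For $g\in\mathcal G$ and $\alpha\in[\bar R,1]$, this gives
$$P\big(\tau_F>C\alpha\Lambda(\bar R)\big)\le C\,P(\tau_g>\alpha)+C\varepsilon .$$
Integrating over $\alpha$ yields $\mathbb E_P\tau_F\le C\Lambda(\bar R)(\bar R+R(g)+\varepsilon)$. Finally take the infimum over $g$. □

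The factor $\log(1/\varepsilon)$ in (ii) can be removed by validation. Run the algorithm with accuracies $1/4,1/8,\dots$, down to the first value at most $\varepsilon$. Keep the scorer that does best on a fresh sample of polynomial size. One of these accuracies lies in $[\bar R/2,\bar R]$. So with probability $0.8$,
$$R(F)\le C\bar R\exp\big(2\log^{5/6}(1/\bar R)\big)=\bar R^{\,1-o(1)}.$$

### 3.2. Analysis of Algorithm 2

By Theorem 1, we need a function of few interactions that lies above $r_g$ *everywhere*. Approximation on average under $Q$ would not suffice, because $P$ may live where $Q$ has almost no mass. We obtain such a function by duality from the following inequality.

**Theorem 3.** *Let $X_1,\dots,X_d$ be independent, finitely supported real variables. Let $Y_1,\dots,Y_d$ be $k$-wise independent with the same marginals, and independent of $X$. Then*
$$\Big|\mathbb E\,\mathrm{sign}\Big(\sum_jY_j-\sum_jX_j\Big)\Big|\le Ce^{-ck},$$
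*where $\mathrm{sign}(0)=0$. The constants depend neither on $d$ nor on the marginals.*

*Proof.* We may assume that $k$ is large and even. It suffices to prove the upper bound, since we can negate all variables. Shift so that $0$ is a median of every $X_j$, and write $\Sigma=\sum_jX_j$.

Let $\delta>0$ be small. Let $\tau\ge0$ be the least number for which $p_j=\Pr(|X_j|>\tau)$ satisfies $\sum_jp_j\le\delta^{-2}$. Put $V^2=\sum_j\mathbb E\min(X_j^2,\tau^2)$. If $\tau>0$, minimality gives $\tau\le\delta V$.

We use the inequality of Esseen (1968). For $0<\tau\le l$ and independent copies $X_j'$,
$$\sup_t\Pr(t\le\Sigma\le t+l)\le Cl\Big(\sum_j\mathbb E\min\big((X_j-X_j')^2,\tau^2\big)\Big)^{-1/2}.$$
Since $\Pr(|X_j-X_j'|\ge u)\ge\frac12\Pr(|X_j|\ge u)$, it gives
$$\sup_t\Pr(t\le\Sigma\le t+2\delta V)\le C\delta\qquad\text{if }V>0.\tag{11}$$

*Step 1: rounding.* In this proof, call $j$ heavy if $p_j>\delta^6$. There are at most $\delta^{-8}$ heavy coordinates. Let $B_j=X_j$ for heavy $j$, and $B_j=X_j1_{\{|X_j|>\tau\}}$ for light $j$. Put $U_j=X_j-B_j$.

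The sum of the laws of the $B_j$ has mass at most $2\delta^{-8}$ outside $0$. Choose a grid of $L\le3\delta^{-17}$ points, including $0$ and the largest atom, so that every interval free of grid points has mass at most $\delta^9$. Round $B_j$ up to the grid to get $B_j^+$. Put $X_j^+=B_j^++U_j$ and $\Sigma^+=\sum_jX_j^+\ge\Sigma$. Define $Y_j^+$ from $Y_j$ by the same map. We claim that
$$\Pr(\Sigma^+>t)\le\Pr(\Sigma>t)+C\delta\quad\text{for all }t.\tag{12}$$

First we decouple $U$ from $B$. Whenever $j$ is light and $|X_j|>\tau$, replace $U_j$ by a fresh draw of $X_j$ conditioned on $|X_j|\le\tau$. The resulting vector $\tilde U$ is independent of $B$, and
$$\mathbb E\Big|\sum_j(\tilde U_j-U_j)\Big|\le\Big(\sum_{j\text{ light}}p_j^2\Big)^{1/2}(2V^2)^{1/2}\le2\delta^2V.$$
The replacement thus moves the sum by at most $\delta V$, except with probability $2\delta$.

Now split the coordinates into at most $3\delta^{-8}$ groups: heavy singletons, and light groups with $\sum p_j\le2\delta^6$. For one group and any $t$, the event $\sum B_j\le t<\sum B_j^+$ requires one of two things. Either two of the $B_j$ are nonzero, or $B_j\le t<B_j^+$ for some $j$. The probabilities of the first kind sum to at most $2\delta^4$ over all groups. The second kind has probability at most $\delta^9$ per group.

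Rounding the groups one at a time, and using independence, gives $\Pr(\Sigma^+>t)\le\Pr(\Sigma>t-2\delta V)+C\delta$. With (11), this proves (12).

Let $Z=\sum_jY_j^+-\Sigma^+$. By (12) and $Y_j^+\ge Y_j$,
$$\mathbb E\,\mathrm{sign}\Big(\sum_jY_j-\Sigma\Big)\le\mathbb E\,\mathrm{sign}(Z)+C\delta.\tag{13}$$
By (12) and $\Sigma^+\ge\Sigma$, the bound (11) also holds for $\Sigma^+$.

*Step 2: $Z$ occupies few scales.* Let $\gamma\in\mathbb R^L$ list the grid. Then $Z=n\cdot\gamma+Z'$, where $n\in\mathbb Z^L$ has $\mathbb E\|n\|_1\le4\delta^{-8}$. By pairwise independence, $\mathbb EZ'^2\le2V^2$. Put $N=\delta^{-9}$. Except with probability $C\delta$,
$$\|n\|_1\le N,\qquad|Z'|\le V/\delta,\qquad|Z|\ge\delta V.$$
In that case either $Z=0$, or $0<\delta V\le|Z|\le3V/\delta$, or $|Z|$ is within a factor $2$ of $|n\cdot\gamma|>0$.

Any $L+1$ integer vectors of $\ell_1$-norm at most $N$ satisfy a nontrivial integer relation with coefficients at most $N^L$ in absolute value, by Cramer's rule and Hadamard's inequality. So their values $|n\cdot\gamma|$ cannot be nonzero and decrease by a factor exceeding $LN^L$ at every step. The nonzero values are therefore covered by $L$ intervals of the form $[a,LN^La]$.

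Consequently there is a fixed family of $O(L^2\log N)=O(\delta^{-35})$ dyadic intervals such that, except with probability $C\delta$, $|Z|$ is zero or lies in one of them.

Fix a smooth odd function $\vartheta$, supported on $\frac12\le|z|\le2$ and nonnegative for $z>0$, with $\sum_{i\in\mathbb Z}\vartheta(2^{-i}z)=\mathrm{sign}(z)$. Let $\Theta$ be the sum of those terms whose support meets the family. Then $\Theta$ is odd and $|\Theta|\le1$. Dilation preserves the $L^1$ norm of the Fourier transform, so
$$\mathbb E\,\mathrm{sign}(Z)\le\mathbb E\,\Theta(Z)+C\delta,\qquad\Theta(z)=\int\hat\Theta(t)e^{itz}dt,\qquad\int|\hat\Theta|\le C\delta^{-35}.\tag{14}$$

*Step 3: a single frequency.* Let $\varphi=\prod_j\varphi_j$ and $\psi$ be the characteristic functions of $\Sigma^+$ and $\sum_jY_j^+$. Fix $t$ and put $\lambda=\sum_j(1-|\varphi_j(t)|)$, so that $|\varphi(t)|\le e^{-\lambda}$.

Let $a_j\in(-\pi,\pi]$ equal $tX_j^+-\arg\varphi_j(t)$ modulo $2\pi$. Then $\mathbb E(1-\cos a_j)=1-|\varphi_j(t)|$, which gives $\sum_j\mathbb Ea_j^2\le\pi^2\lambda/2$.

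The first $k$ moments of $A=\sum_j(a_j-\mathbb Ea_j)$ are unchanged when $X$ is replaced by $Y$. Taylor's formula for $e^{iA}$ yields
$$|\psi(t)-\varphi(t)|\le\frac{2\,\mathbb EA^k}{k!}\le2^{1-k}\,\mathbb E\cosh(2A)\le2^{1-k}e^{C_0\lambda}$$
for an absolute constant $C_0\ge1$. The last step holds because the terms of $A$ are independent, centered and bounded. The left side is also at most $2$, so it is at most $2\cdot2^{-k/C_0}e^{\lambda}$. Hence
$$|\psi(t)-\varphi(t)|\,|\varphi(t)|\le2\cdot2^{-k/C_0}\quad\text{for every }t.$$

Since $\Theta$ is odd, $\int\hat\Theta|\varphi|^2=0$. Therefore
$$\mathbb E\,\Theta(Z)=\int\hat\Theta\,(\psi-\varphi)\,\bar\varphi\le C\delta^{-35}2^{-k/C_0}.$$
Combine this with (13) and (14), and take $\delta=2^{-k/(36C_0)}$. □

**Lemma 4.** *For every additive $g$ on $[M]^d$ there is $\mathbf w\in\mathcal W$ such that $u=\mathbf w^\top\Phi$ satisfies $u\ge r_g$ everywhere and $\mathbb E_Q(u-r_g)\le\varepsilon^2$.*

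*Proof.* If $k=d$, take $u=r_g$. Otherwise minimize $\mathbb E_Qu$ over $u\ge r_g$ in the span of $\Phi$. By linear programming duality, the minimum equals the maximum of $\mathbb E\,r_g(y)$ over all laws with the same $k$-wise marginals as $Q$. By Theorem 3 and the choice of $k$, this is at most $\frac12+\varepsilon^2=\mathbb E_Qr_g+\varepsilon^2$.

It remains to bound the coefficients. Since $u\ge0$ and $\mathbb E_Qu\le1$, we have $0\le\mathbb E_Q[u\mid x_B]\le q_0^{-|B|}$ for every set $B$ of coordinates. The Hoeffding decomposition is $u=\sum_{|A|\le k}u_A$, where
$$u_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E_Q[u\mid x_B].$$
So all coefficients can be taken to be at most $(2/q_0)^k$ in absolute value. □

**Theorem 4.** *Assume (A), and let $P$ be arbitrary. With $(d/\varepsilon)^{O(\log(1/\varepsilon))}$ examples and operations, and one pass over the positives, Algorithm 2 returns a scorer with $R(F)\le R^*+C\varepsilon$ with probability $0.9$.*

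*Proof.* The function $G$ is concave in $\mathbf w$ and linear in $\xi$. The diameter of its domain and the norms of its subgradients are at most some explicit $B=(d/\varepsilon)^{O(k)}$. For such problems, projected stochastic subgradient steps of size $n^{-1/2}$ give averaged iterates with expected duality gap $O(B^2/\sqrt n)$ (Nemirovski et al., 2009).

With $n=CB^4/\varepsilon^2$, the gap is at most $\varepsilon$ with probability $0.99$. Lemma 4 and Theorem 1(i) then give $\mathcal L(\bar{\mathbf w}^\top\Phi)\ge\mathrm{AUC}(\hat g)-2\varepsilon$ for every additive $\hat g$. By Theorem 1(ii), some ordering of the bins loses at most $2\varepsilon$ more.

A polynomial sample estimates the bin masses within $\varepsilon$ in $\ell_1$, with probability $0.99$. It therefore estimates the AUC of every ordering within $2\varepsilon$. Sorting by the estimated ratio maximizes the estimated AUC. Finally, Lemma 1 transfers the comparison to the original distributions at a cost of $C\varepsilon$. □

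Theorem 4 also applies when the marginal law of $x$, rather than $Q$, is a product and $p=\Pr(y=1)\le1/2$. Using the marginal in place of $Q$ just multiplies $\mathrm{AUC}-\frac12$ by $1-p$. For Gaussian features, the exponent $\log(1/\varepsilon)$ can then be compared directly with the exponent $1/\varepsilon^2$ for accuracy.

## 4. Hard Instances

We report no experiments. Instead, three families of instances explain the form of our results.

**Convex surrogates fail.** Let $Q$ be uniform on $\{\pm1\}^d$. With probability $1-\beta$, a positive has independent coordinates of mean $\beta$. Otherwise it has independent coordinates of mean $-(1-\beta)$. By Hoeffding's inequality, the scorer $\sum_jx_j$ has loss at most $\beta+e^{-\beta^2d/4}$.

However, $P$ and $Q$ have the same one-dimensional marginals. For every convex $\phi$ and additive $g$, Jensen's inequality gives $\mathbb E\,\phi(g(x)-g(x'))\ge\phi(0)$. With a ridge or elastic net penalty, the unique minimizer is the zero scorer, whose AUC is $1/2$. This includes the objective of SPAM. Long & Servedio (2010) give related examples for classification.

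**The output cannot be linear.** A point mass at the origin satisfies (A). With this $Q$, minimizing $R$ over linear scorers is proper agnostic learning of homogeneous halfspaces. For every constant $\eta>0$, it is NP-hard to distinguish error at most $\eta$ from error at least $\frac12-\eta$ (Guruswami & Raghavendra, 2009). So Theorems 2 and 4 cannot hold with a linear output unless $\mathrm{NP}=\mathrm{RP}$.

**The logarithmic exponent is necessary.** A statistical query of tolerance $\tau$ returns $\mathbb E_Pf$ within $\tau$, for a chosen $f$ with $|f|\le1$.

**Theorem 5.** *Let $d$ be large, let $k\le\sqrt d$ be odd, and let $\varepsilon=4^{-k}/2$. Let $Q$ be uniform on $\{\pm1\}^d$ and known. Suppose an algorithm makes $n$ queries of tolerance $\tau$ and, for every $P$, outputs a scorer with $R(F)\le R^*+\varepsilon$ with probability at least $1/2$. Then $n/\tau^2\ge d^{\Omega(\log(1/\varepsilon))}$.*

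*Proof.* We use the parity argument of Blum et al. (1994). For $|A|=k$, let $\chi_A=\prod_{j\in A}x_j$ and $g_A=\sum_{j\in A}x_j$. Take independent uniform $x,x'$.

If $x_j=x_j'$ for some $j\in A$, flipping both negates $\chi_A(x)$ and preserves $g_A(x)-g_A(x')$. So only $x_A'=-x_A$ contributes to $\mathbb E[\chi_A(x)\,\mathrm{sign}(g_A(x)-g_A(x'))]$. Hence
$$\big|\mathbb E_Q[\chi_Ar_{g_A}]\big|=2^{-k-1}\big|\mathbb E_Q[\chi_A\,\mathrm{sign}(g_A)]\big|=4^{-k}\binom{k-1}{(k-1)/2}\ge2\varepsilon .$$
Let $P_A=(1\pm\chi_A)Q$, with the sign chosen so that $\mathrm{AUC}(g_A)\ge\frac12+2\varepsilon$.

Fix the random bits of the algorithm and answer every query by $\mathbb E_Qf$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ sets $A$. The resulting output $F$ succeeds on $P_A$ only if $|\mathbb E_Q[\chi_Ar_F]|\ge\varepsilon$, which holds for at most $\varepsilon^{-2}$ sets. Averaging over $A$ and the random bits gives
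$$n\tau^{-2}+\varepsilon^{-2}\ge\tfrac12\binom dk\ge\tfrac12d^{k/2}.$$
Since $\varepsilon^{-2}=4\cdot16^k$, the claim follows. □

## 5. Conclusion

We showed that independence within the majority class suffices for provable maximization of the true AUC, whatever the minority class may be. Against additive scorers with monotone components, polynomial time attains loss $(R^*+\varepsilon)^{1-o(1)}$. Quasi-polynomial time attains $R^*+\varepsilon$, with an exponent that matches the statistical query lower bound up to a constant factor when $\varepsilon\ge1/d$.

Several questions remain. First, we do not know whether loss $O(R^*)+\varepsilon$ is attainable in polynomial time. Second, our constants and polynomial degrees are large, and neither algorithm has the $O(d)$ memory of SPAM, so practical versions will need further ideas. Third, it would be useful to replace (A) by a weak dependence condition.
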